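\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\sv}{SV}

\title{A short proof of the spectral error rate for joint and individual structure in networks with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network and the covariates on its nodes may share some latent directions and differ in others. James, Yuan, Gaynanova and Arroyo (2024) bounded the expected error of a spectral estimator of both kinds of direction. Their proof combines several applications of the Davis--Kahan theorem with the singular subspace bound of Cai and Zhang. This note gives a short proof that uses neither result, nor any other perturbation theorem. It needs only the optimality of the truncated singular value decomposition, a dimension count, and one standard estimate for a noise matrix, whose proof is included. The conclusion is also stronger. If $\delta$ is the separation between the individual subspaces and $r_M,r_k$ are the joint and individual ranks, the original factors $\sqrt{r_M}/\delta$ and $\sqrt{r_Mr_k}/\delta$ both become $1/\sqrt{\delta}$.
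\end{abstract}

\section{Introduction}

Many networks are recorded together with measurements on their nodes. The two sources describe the same units, and one would like to know which patterns appear in both and which appear in only one. \citet{James2024} express this question through the column spaces of two low-rank signal matrices. The intersection of these spaces is the joint structure, and what remains of each is its individual structure. Their spectral method embeds each dataset, extracts the directions on which the embeddings agree best, and then removes those directions from each embedding.

The main theorem of that paper (Theorem 3.1 there) bounds the expected error of the three resulting estimates. Its proof applies the Davis--Kahan theorem \citep{Yu2015} to the adjacency matrix, to a sum of two projections, and to two products of three projections, whose perturbations are expanded term by term. The hardest step is the error of the covariate embedding, and this is imported from Theorem 3 of \citet{Cai2018}.

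This note proves the whole theorem, including the imported step, by comparing the residual of each estimate with the residual of the truth. There are three simplifications:
\begin{itemize}
\item For the covariate embedding, we expand one square. This gives the Cai--Zhang rate for the expected Frobenius error. No empirical singular values have to be located, and no event with a spectral gap has to be constructed.
\item For the joint components, we apply the triangle inequality to the square root of the criterion that the estimate minimizes. This replaces $\sqrt{r_M}/\delta$ by $1/\sqrt\delta$.
\item For the individual components, no perturbation argument is needed. A dimension count shows that each estimate lies exactly inside the embedding it came from, and the bound follows from the Pythagorean theorem.
\end{itemize}
The complete proof is in Appendix~\ref{app:proofs}.

\subsection{Related Work}

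For matrix data, the decomposition into joint and individual parts is due to \citet{Lock2013}, and the spectral method is close to the AJIVE procedure of \citet{Feng2018}, who describe the two-block case through principal angles. \citet{Sergazinov2024} bound the joint and individual errors of a related estimator, with a factor $1/\delta$. \citet{Yang2025} and \citet{Li2025} analyze the joint AJIVE estimate through expansions of spectral projections, and \citet{Song2026} obtain minimax rates with a bias-corrected estimator. A first-order term in $1/\sqrt\delta$ already appears in these three works, and their bounds can be finer than ours. They assume Gaussian noise and a minimum signal strength, however, and their bounds concern the joint subspace, so they do not contain the theorem considered here.

For a single matrix, \citet{Cai2018} showed that the left and right singular subspaces have different optimal rates. \citet{Lyu2020} rederived one-sided bounds of this kind from an exact $\sin\Theta$ formula. Our argument for the covariates is a form of the basic inequality of least squares. \citet{Vu2013} used such an inequality in place of the Davis--Kahan theorem in sparse principal component analysis. We apply it to the part of the signal that the estimate misses, which keeps the condition number out of the bound.

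Several other ingredients are borrowed. The one-line bound for the network embedding is the projection error argument of \citet{Zhang2018} and \citet{Luo2021}. Lemma~\ref{lem:noise} and its proof by a net are textbook material \citep[Section 4.6]{Vershynin2018}. The norm computation through which $\delta$ enters is that of \citet{James2024}. Finally, the advantage of perturbing a matrix and not its Gram matrix, which lies behind the square root in the joint step, is classical \citep{Wedin1972}.

\subsection{Notation}

We write $\MC(Y)$ for the column space of a matrix $Y$, $\sigma_j(Y)$ for its $j$-th largest singular value, $\|Y\|$ and $\|Y\|_F$ for its spectral and Frobenius norms, and $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. The symbols $\wedge$ and $\vee$ mean minimum and maximum. Let $\OO_{n,r}=\{U\in\R^{n\times r}:U^\top U=I\}$, and for $U\in\OO_{n,r}$ put $\MP_U=UU^\top$ and $\MP_U^\perp=I-\MP_U$. The matrix $\sv(Y,r)\in\OO_{n,r}$ holds $r$ leading left singular vectors of $Y$, with ties broken by any measurable rule. The truncated singular value decomposition is a best approximation of rank $r$ \citep{Eckart1936,Mirsky1960}, so
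\begin{equation}\label{eq:opt}
\sv(Y,r)\ \text{ minimizes both }\ \|\MP_U^\perp Y\|\ \text{ and }\ \|\MP_U^\perp Y\|_F\ \text{ over } U\in\OO_{n,r}.
\end{equation}

For $U,V\in\OO_{n,r}$, the Procrustes distance is $d(U,V)=\min_{Q\in\OO_{r,r}}\|U-VQ\|_F$ and the $\sin\Theta$ distance is $s(U,V)=\|\MP_U^\perp V\|_F$. If $c_1,\dots,c_r\in[0,1]$ are the singular values of $U^\top V$, then
\begin{equation}\label{eq:dist}
s(U,V)^2=\sum_i(1-c_i^2)=\tfrac12\|\MP_U-\MP_V\|_F^2,
\qquad
d(U,V)^2=2\sum_i(1-c_i)\le 2s(U,V)^2 .
\end{equation}
In particular, $s$ is symmetric and at most $\sqrt r$. If $\MC(S)=\MC(V)$, then $SS^\top\succeq\sigma_r(S)^2\MP_V$, and hence
\begin{equation}\label{eq:signal}
\sigma_r(S)\,s(U,V)\le\|\MP_U^\perp S\|_F .
\end{equation}

\section{Methodology}

This section recalls the model and the estimator of \citet{James2024}.

\subsection{Modeling joint and individual structure}

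The data are a symmetric adjacency matrix $A\in\R^{n\times n}$ and a covariate matrix $X\in\R^{n\times p}$, with means $P=\E A$ and $W=\E X$.

\begin{defn}
The \emph{joint subspace} is $\MM=\MC(P)\cap\MC(W)$. The \emph{individual subspaces} are the orthogonal complements of $\MM$ inside $\MC(P)$ and inside $\MC(W)$, or equivalently the projections of these two spaces onto $\MM^\perp$. Orthonormal bases $M\in\OO_{n,r_M}$, $R^{(1)}\in\OO_{n,r_1}$ and $R^{(2)}\in\OO_{n,r_2}$ of the three subspaces are called the \emph{joint} and \emph{individual components}.
\end{defn}

\begin{asmp}\label{asmp:ranks}
The dimensions $r_M$, $r_1$ and $r_2$ are positive.
\end{asmp}

By definition, $V^{(k)}=(M\ \ R^{(k)})$ is an orthonormal basis of $\MC(P)$ for $k=1$ and of $\MC(W)$ for $k=2$.

\subsection{Estimation}

Given the ranks, the spectral method first computes the embeddings
\begin{equation}\label{eq:embed}
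\wh V^{(1)}=\sv(A,r_M+r_1),\qquad \wh V^{(2)}=\sv(X,r_M+r_2).
\end{equation}
Since $A$ is symmetric, its leading eigenvectors by eigenvalue magnitude, which \citet{James2024} use, are a valid choice of $\wh V^{(1)}$. With $\wh U=(\wh V^{(1)}\ \ \wh V^{(2)})$, the method then returns
\begin{equation}\label{eq:split}
\wh M=\sv(\wh U,r_M),\qquad \wh R^{(k)}=\sv\big(\MP_{\wh M}^\perp\wh V^{(k)},r_k\big),\quad k=1,2.
\end{equation}

\section{Estimation Error of Spectral Method}

We impose the following conditions on the noise.

\begin{asmp}\label{asmp:noise}
There are $\kappa,\tau>0$ and $K\ge1$ such that
\begin{enumerate}[(a)]
\item $\E\|A-P\|\le\kappa$;
\item the entries of $E=X-W$ are independent with variance $\tau^2$, and $\E e^{tE_{ij}}\le e^{K^2\tau^2t^2/2}$ for all $t\in\R$.
\end{enumerate}
\end{asmp}

Both conditions follow from Assumption 2 of \citet{James2024}. Part (a) is the case $q=1$ of their condition $(\E\|A-P\|^q)^{1/q}\le\kappa q$. Part (b) gives a name to the subgaussian constant: their tail bound $\mathbb P(|X_{ij}|\ge t)\le2e^{-t^2/c}$ implies it with $K^2\tau^2$ at most an absolute multiple of $c$ \citep[Proposition 2.5.2 and Lemma 2.6.8]{Vershynin2018}.

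The separation between the individual subspaces is
\[
\delta=1-\|(R^{(1)})^\top R^{(2)}\|.
\]
A vector in both individual subspaces lies in $\MM\cap\MM^\perp=\{0\}$, so $0<\delta\le1$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asmp:ranks} and~\ref{asmp:noise} hold. Write $\sigma=\sigma_{r_M+r_2}(W)$ and
\[
\ep^{(1)}=\frac{\kappa\sqrt{r_M+r_1}}{\sigma_{r_M+r_1}(P)},\qquad
\ep^{(2)}=\frac{\tau\sqrt{n(r_M+r_2)(\sigma^2+\tau^2p)}}{\sigma^2}\wedge\sqrt{r_M+r_2}.
\]
Then the estimates \eqref{eq:embed}--\eqref{eq:split} satisfy
\[
\E\max\Big\{d(\wh M,M),\ d(\wh R^{(1)},R^{(1)}),\ d(\wh R^{(2)},R^{(2)})\Big\}
\le\frac{8\,\ep^{(1)}+520K^2\ep^{(2)}}{\sqrt\delta}.
\]
\end{thm}

Here $\sigma_{r_M+r_1}(P)$ is the smallest magnitude of a nonzero eigenvalue of $P$, written $\lambda_{r_M+r_1}(P)$ by \citet{James2024}. Their statement has $\sigma^2+p$ in place of $\sigma^2+\tau^2p$; denote that version of $\ep^{(2)}$ by $\bar\ep^{(2)}$. Since $\ep^{(2)}\le(1\vee\tau)\bar\ep^{(2)}$, $\delta\le1$ and $r_M,r_k\ge1$, their theorem follows at once.

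\begin{cor}[Theorem 3.1 of \citealp{James2024}]\label{cor:original}
Under Assumptions~\ref{asmp:ranks} and~\ref{asmp:noise}, with $C=520K^2(1\vee\tau)$ and $k=1,2$,
\[
\E\, d(\wh M,M)\le C\,\frac{\sqrt{r_M}}{\delta}\big[\ep^{(1)}+\bar\ep^{(2)}\big],\qquad
\E\, d(\wh R^{(k)},R^{(k)})\le C\,\frac{\sqrt{r_Mr_k}}{\delta}\big[\ep^{(1)}+\bar\ep^{(2)}\big].
\]
\end{cor}

The implicit constant in the original proof also depends on $K$ and $1\vee\tau$. That proof applies the Cai--Zhang bound, whose constant depends on $K$, to $X/\tau$. It arrives at $\ep^{(2)}$ and then passes to $\bar\ep^{(2)}$ inside the $O(\cdot)$. Appendix~\ref{app:constant} shows that some dependence of this kind is unavoidable.

Theorem~\ref{thm:main} combines two propositions, one for each stage of the method. Put $s_k=s(\wh V^{(k)},V^{(k)})$.

\begin{prop}\label{prop:embed}
Under Assumptions~\ref{asmp:ranks} and~\ref{asmp:noise}, the embeddings \eqref{eq:embed} satisfy $\E s_1\le2\ep^{(1)}$ and $\E s_2\le130K^2\ep^{(2)}$.
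\end{prop}

\begin{prop}\label{prop:split}
Under Assumption~\ref{asmp:ranks}, let $\wh V^{(k)}\in\OO_{n,r_M+r_k}$ be arbitrary and put $\eta=(s_1^2+s_2^2)^{1/2}$. Then the estimates \eqref{eq:split} satisfy
\[
s(\wh M,M)\le\frac{(1+\sqrt2)\,\eta}{\sqrt\delta},\qquad
s(\wh R^{(k)},R^{(k)})^2\le s_k^2+s(\wh M,M)^2,\quad k=1,2.
\]
\end{prop}

\section{Discussion}

The error rate of the spectral method follows from the optimality properties that define it. Because Proposition~\ref{prop:split} is deterministic and has no smallness condition, it applies unchanged to other noise models and other embeddings. Only the bounds on $s_1$ and $s_2$ need to be replaced.

The power of $\delta$ in that proposition is the best possible. In $\R^3$, for $0<\theta\le\pi/2$, take
\[
V^{(1)}=\wh V^{(1)}=(e_1,\ e_2),\qquad V^{(2)}=(e_1,\ e_2\cos\theta+e_3\sin\theta),\qquad \wh V^{(2)}=(e_2,\ e_1\cos\theta+e_3\sin\theta).
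\]
Then $\delta=1-\cos\theta$ and $\eta^2=1-\cos^4\theta\le4\delta$, while $\wh M=\pm e_2$ is orthogonal to $M=e_1$. Random errors are usually less harmful than this one, and we do not claim that Theorem~\ref{thm:main} is minimax optimal; see \citet{Song2026} for the Gaussian case. The numerical constants have not been optimized.

\appendix

\section{Proofs of main results}\label{app:proofs}

\subsection{Noise estimate}

\begin{lem}\label{lem:noise}
If Assumption~\ref{asmp:noise}(b) holds with $\tau=1$, then $H=EE^\top-pI$ satisfies $\E\|H\|\le32K^2(n+\sqrt{np})$.
\end{lem}

\begin{proof}
Fix a unit vector $u\in\R^n$. The coordinates $\xi_1,\dots,\xi_p$ of $E^\top u$ are independent, with $\E\xi_j^2=1$ and $\E e^{t\xi_j}\le e^{K^2t^2/2}$. Chernoff's bound gives $\mathbb P(\xi_j^2>y)\le2e^{-y/(2K^2)}$, and integration gives $\E\xi_j^{2m}\le2\,m!\,(2K^2)^m$. For $|t|\le1/(4K^2)$ it follows that
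\[
\E e^{t\xi_j^2}\le1+t+2\sum_{m\ge2}(2K^2|t|)^m\le e^{t+16K^4t^2},
\qquad\text{so}\qquad
\E e^{t\,u^\top Hu}\le e^{16pK^4t^2}.
\]
Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal N|\le9^n$. Moving a unit vector $u$ to its nearest point in $\mathcal N$ changes $u^\top Hu$ by at most $\|H\|/2$, so $\|H\|\le2\max_{u\in\mathcal N}|u^\top Hu|$. By Jensen's inequality, for $0<t\le1/(4K^2)$,
\[
e^{t\,\E\|H\|/2}\le\sum_{u\in\mathcal N}\E\big[e^{t\,u^\top Hu}+e^{-t\,u^\top Hu}\big]\le e^{3n+16pK^4t^2}.
\]
Thus $\E\|H\|\le6n/t+32pK^4t$. Take $t=\sqrt n/\{4K^2(\sqrt n+\sqrt p)\}$.
\end{proof}

\subsection{Error of the embeddings}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
In each part we drop the superscript $(k)$ from $V$ and $\wh V$ and write $r=r_M+r_k$.

\medskip\noindent\textbf{Network.}
By \eqref{eq:opt} and $\MP_V^\perp P=0$,
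\[
\|\MP_{\wh V}^\perp P\|\le\|\MP_{\wh V}^\perp A\|+\|A-P\|\le\|\MP_V^\perp A\|+\|A-P\|\le2\|A-P\|.
\]
The matrix on the left has rank at most $r$, so \eqref{eq:signal} gives $\sigma_r(P)s_1\le2\sqrt r\,\|A-P\|$. Taking expectations yields $\E s_1\le2\ep^{(1)}$.

\medskip\noindent\textbf{Covariates.}
Dividing $X$ by $\tau$ changes none of $s_2$, $K$ and $\ep^{(2)}$, so assume $\tau=1$. Let $D=\MP_{\wh V}^\perp W$, and let $Q\in\OO_{p,r}$ be a nonrandom basis of the row space of $W$, so that $D=DQQ^\top$. By \eqref{eq:opt},
\[
\|D+\MP_{\wh V}^\perp E\|_F^2=\|\MP_{\wh V}^\perp X\|_F^2\le\|\MP_V^\perp X\|_F^2=\|\MP_V^\perp E\|_F^2 .
\]
Expanding the square gives
\[
\|D\|_F^2\le-2\langle DQ,EQ\rangle+\langle\MP_{\wh V}-\MP_V,\,EE^\top\rangle .
\]
The matrix $\MP_{\wh V}-\MP_V$ has trace zero, so $EE^\top$ may be replaced by $H=EE^\top-pI$. It also has rank at most $2r$ and Frobenius norm $\sqrt2\,s_2$, so its singular values sum to at most $2\sqrt r\,s_2$. Therefore
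\[
\|D\|_F^2\le2\|D\|_F\|EQ\|_F+2\sqrt r\,s_2\|H\|.
\]
By \eqref{eq:signal}, $s_2\le\|D\|_F/\sigma$. Substituting this and cancelling $\|D\|_F$ (the case $D=0$ is trivial), we obtain
\[
s_2\le\frac{\|D\|_F}{\sigma}\le\frac{2\|EQ\|_F}{\sigma}+\frac{2\sqrt r\,\|H\|}{\sigma^2}.
\]
Now put $x=\sqrt{n(\sigma^2+p)}/\sigma^2$, so that $\ep^{(2)}=\sqrt r\,(x\wedge1)$. If $x\ge1$, then $s_2\le\sqrt r=\ep^{(2)}$. If $x<1$, then each of $\sqrt n/\sigma$, $n/\sigma^2$ and $\sqrt{np}/\sigma^2$ is at most $x$. In that case $\E\|EQ\|_F^2=nr$ and Lemma~\ref{lem:noise} give
\[
\E s_2\le2\sqrt r\,(x+64K^2x)\le130K^2\ep^{(2)}.\qedhere
\]
\end{proof}

\subsection{Error rate of spectral method}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We treat the joint components first.

\medskip\noindent\textbf{Joint components.}
Define the $2n\times n$ matrices
\[
B=\begin{pmatrix}\MP_{V^{(1)}}^\perp\\[2pt] \MP_{V^{(2)}}^\perp\end{pmatrix},\qquad
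\wh B=\begin{pmatrix}\MP_{\wh V^{(1)}}^\perp\\[2pt] \MP_{\wh V^{(2)}}^\perp\end{pmatrix}.
\]
We have $\|B-\wh B\|_F=\sqrt2\,\eta$ by \eqref{eq:dist}, and $\|\wh BM\|_F\le\eta$ because $M$ is a block of columns of each $V^{(k)}$. For $Z\in\OO_{n,r_M}$, both $\|\wh BZ\|_F^2$ and $\|\MP_Z^\perp\wh U\|_F^2$ equal a constant minus $\|Z^\top\wh U\|_F^2$. By \eqref{eq:opt}, $\wh M$ therefore minimizes $\|\wh BZ\|_F$, and
\[
\|B\wh M\|_F\le\|\wh B\wh M\|_F+\sqrt2\,\eta\le\|\wh BM\|_F+\sqrt2\,\eta\le(1+\sqrt2)\,\eta .
\]
For a lower bound, let $Y=\MP_M^\perp\wh M$ and $R=(R^{(1)}\ \ R^{(2)})$. The diagonal blocks of $R^\top R$ are identities and its off-diagonal blocks have norm $1-\delta$, so $\|R\|^2\le2-\delta$. Since $\MP_{V^{(k)}}^\perp\wh M=\MP_{R^{(k)}}^\perp Y$,
\[
\|B\wh M\|_F^2=2\|Y\|_F^2-\|R^\top Y\|_F^2\ge\delta\|Y\|_F^2=\delta\,s(\wh M,M)^2 .
\]
The last two displays prove the first claim.

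\medskip\noindent\textbf{Individual components.}
Fix $k$ and let $T=\MP_{\wh M}^\perp\wh V^{(k)}$. Then $\|T\|\le1$, and $T$ preserves lengths on the kernel of the $r_M\times(r_M+r_k)$ matrix $\wh M^\top\wh V^{(k)}$. This kernel has dimension at least $r_k$, so the $r_k$ leading singular values of $T$ equal one. Each column $u$ of $\wh R^{(k)}$ thus lies in $\MC(T)\subseteq\MC(\wh M)^\perp$ and satisfies $\|(\wh V^{(k)})^\top u\|=\|T^\top u\|=1$. It follows that
\begin{equation}\label{eq:inside}
\MC(\wh R^{(k)})\subseteq\MC(\wh V^{(k)})\cap\MC(\wh M)^\perp .
\end{equation}
Since $\MP_{R^{(k)}}^\perp=\MP_{V^{(k)}}^\perp+\MP_M$ is a sum of projections onto orthogonal subspaces, \eqref{eq:inside} gives
\begin{align*}
s(\wh R^{(k)},R^{(k)})^2
&=\|\MP_{V^{(k)}}^\perp\wh R^{(k)}\|_F^2+\|(\wh R^{(k)})^\top M\|_F^2\\
&\le\|\MP_{V^{(k)}}^\perp\wh V^{(k)}\|_F^2+\|\MP_{\wh M}^\perp M\|_F^2
=s_k^2+s(\wh M,M)^2.\qedhere
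\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:dist}, Proposition~\ref{prop:split} and $\delta\le1$, each of the three squared Procrustes distances is at most $2\{1+(1+\sqrt2)^2\}\eta^2/\delta\le16\eta^2/\delta$. The largest distance is therefore at most $4(s_1+s_2)/\sqrt\delta$. Take expectations and apply Proposition~\ref{prop:embed}.
\end{proof}

\section{The constant in Corollary~\ref{cor:original}}\label{app:constant}

This appendix is not used in the proof. It shows that, in the form with $\bar\ep^{(2)}$, the constant cannot depend on $K$ alone, or on the tail parameter $c$ alone.

Let $4$ divide $n$ and let $p$ be even. Take orthonormal vectors $M,R^{(1)},R^{(2)}$ with entries $\pm n^{-1/2}$, so that $\delta=r_M=r_1=r_2=1$. Let $A=P=\MP_{V^{(1)}}$, so that $\ep^{(1)}$ may be taken arbitrarily small. Let $W=\sigma V^{(2)}Q^\top$, where $Q\in\OO_{p,2}$ has entries $\pm p^{-1/2}$ and $\sigma^2=n\tau\sqrt p$. The entries of $E$ are independent copies of a centered subgaussian variable $\xi$ of variance $\tau^2$.

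As $p\to\infty$, the entries of $W$ tend to zero and $\bar\ep^{(2)}\to\sqrt{2/n}$. By the central limit theorem,
\[
\frac{XX^\top-p\tau^2I}{\tau\sqrt p}\ \longrightarrow\ n\MP_{V^{(2)}}+G\quad\text{in distribution},
\]
the cross terms being of order $p^{-1/4}$. Here $G$ is symmetric with independent centered Gaussian entries, whose standard deviation is $\tau$ above the diagonal and $\operatorname{sd}(\xi^2)/\tau$ on it. Consider two families of noise.
\begin{enumerate}[(i)]
\item Let $\xi\sim N(0,\tau^2)$ with $\tau\to\infty$. Then $K=1$, and the law of $G/\tau$ does not depend on $\tau$.
\item Let $\xi=\pm L$ with probability $e^{-L^2}/2$ each and $\xi=0$ otherwise, with $L\to\infty$. Then $c=4$ is admissible for large $p$, and $G/L$ converges in distribution to a diagonal matrix of independent standard Gaussians.
\end{enumerate}
In both cases the signal $n\MP_{V^{(2)}}$ vanishes after rescaling. The limit has simple eigenvalues almost surely, and its law is invariant under signed permutations of the coordinates. Hence $\E\MP_{\wh V^{(2)}}\to(2/n)I$ in the iterated limit. By \eqref{eq:inside},
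\[
\E\,d(\wh R^{(2)},R^{(2)})\ge1-\E\langle\wh R^{(2)},R^{(2)}\rangle^2\ge1-\E\|\MP_{\wh V^{(2)}}R^{(2)}\|^2\longrightarrow1-\frac2n .
\]
The ratio of $1-2/n$ to $\sqrt{2/n}$ is unbounded in $n$, although $K$ is fixed in (i) and $c$ is fixed in (ii).

\end{document}
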